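# Minimal errors for elliptic distributed optimal control problems with energy regularization and state or control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the optimal state of an energy regularized Poisson control problem can be computed by any deterministic method that uses $N=h^{-n}$ linear functionals of the target. The domain is a convex polytope in $\mathbb R^n$, $n\le 3$, and the error is the worst case $L^2$ error over targets of Sobolev regularity $s\in[0,2]$, which need not satisfy the constraints. For the lower bounds we assume that, on some cube, the lower constraint vanishes and the upper one stays away from zero. For the usual regularization parameter $\varrho=h^2$, the best possible order is $h^s$ for state constraints, but $h^{1+s/2}$ for bounded control constraints. For state constraints we determine the minimal error uniformly in $\varrho\in(0,1]$. For control constraints we do so for $n=3$, and up to a logarithmic factor for $n=2$. Three regimes occur, one of which comes from a Hölder estimate with exponent $2/3$. For $L^2$ targets and $n=2,3$, a variational discretization with linear elements attains the minimal error of the control constrained problem.

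## 1 Introduction

In a tracking type optimal control problem one looks for a source term of moderate cost whose state is close to a prescribed target. If the cost is measured in the energy norm, the control can be eliminated, which leaves a singularly perturbed problem for the state. Without constraints, the regularization error was analyzed in [14], and the coupling $\varrho=h^2$ of regularization parameter and mesh size in [13]. Gangl, Löscher and Steinbach [6] extended this approach to state and control constraints; see [12] for an abstract version.

For fixed $\varrho$, state constraints lead to an obstacle problem, for which linear elements converge with first order in the energy norm [5]. Second order in $L^2$ is observed numerically in [7], and almost second order is proved for a regularized scheme under additional assumptions in [8]. On the other hand, the one-dimensional examples of Christof and Meyer [2] show that second order can fail for linear elements. For control constraints without regularization, the variational discretization [9] gives essentially first order for the state [4], and better orders are known under structural conditions on the solution [4, 10]. All of these results concern particular discretizations. Lower bounds valid for all methods are classical for linear problems [16, 17], but we are not aware of such bounds that capture the effect of the constraints.

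Let $\Omega\subset\mathbb R^n$, $n=1,2,3$, be a bounded convex polytope, and let $0<\varrho\le1$. We denote the inner product and norm of $L^2(\Omega)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and set
$$\langle u,v\rangle_\varrho=\langle u,v\rangle+\varrho\langle\nabla u,\nabla v\rangle,\qquad \|v\|_\varrho^2=\langle v,v\rangle_\varrho .$$
Let $A=-\Delta$ with domain $H^1_0(\Omega)\cap H^2(\Omega)$, and let $S=A^{-1}$. By convexity, $\|Av\|$ is equivalent to the $H^2$ norm. As in [6], the optimal state $u_\varrho=u_\varrho(\overline u)$ for the target $\overline u$ minimizes
$$\mathcal J(u)=\tfrac12\|u-\overline u\|^2+\tfrac12\varrho\|\nabla u\|^2 \tag{1.1}$$
over a convex set $K$, and the optimal control is $z_\varrho=-\Delta u_\varrho$. Equivalently, $u_\varrho\in K$ satisfies
$$\langle u_\varrho,v-u_\varrho\rangle_\varrho\ge\langle\overline u,v-u_\varrho\rangle\quad\text{for all }v\in K. \tag{1.2}$$
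State and control constraints correspond to
$$K_g=\{v\in H^1_0(\Omega):g_-\le v\le g_+\},\qquad K_f=SZ,\quad Z=\{z\in L^2(\Omega):f_-\le z\le f_+\}.$$
Here $g_-\le0\le g_+$ are measurable, and $f_-\le0\le f_+$ belong to $L^\infty(\Omega)$. For the lower bounds we assume:

**(A)** There are an open cube $\omega\subset\Omega$ and $\gamma>0$ such that, on $\omega$, the lower constraint is zero and the upper constraint is at least $\gamma$.

All constraints used in the experiments of [6, Section 5] satisfy (A). Other smooth constraints are covered by Remark 4.1.

For $\varrho=h^2$, $\overline u\in K\cap H^2(\Omega)$, and $g_\pm\in H_0^1(\Omega)\cap H^2(\Omega)$, Theorems 3.2 and 3.4 of [6] give a finite element error of order $h^2$. For targets of regularity $s$ that lie between the state constraints, [6, Corollary 3.3] states the order $h^s$, and analogous estimates are indicated for control constraints. Our aim is to find out how far these orders can be improved by changing the method or the parameter $\varrho$. As in the experiments of [6], the target need not satisfy the constraints.

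Let $X^t$ be the domain of $A^{t/2}$ with norm $\|v\|_{X^t}=\|A^{t/2}v\|$. For $t\le2$ this is the Sobolev scale used in [6]. We fix $s\in[0,2]$. A *method with $N$ measurements* evaluates $N$ linear functionals of $\overline u$, each of which may depend on the values already obtained, and returns an arbitrary function of these values. It may depend on $\varrho$, $s$ and $K$. A finite element method with $N$ basis functions is an example, since it sees the target only through the load vector. The *minimal error* is
$$\mathcal E_N(\varrho,K)=\inf_{\text{methods }\mathcal M}\ \sup_{\|\overline u\|_{X^s}\le1}\|u_\varrho(\overline u)-\mathcal M(\overline u)\| .$$

Throughout we use the notation
$$h=N^{-1/n},\quad\delta=h^{s+2},\quad\ell^2=h^2+\varrho,\quad\tau=\frac{\ell^2}{h^2},\quad
\kappa=\begin{cases}\sqrt\tau,&n=1,\\ \tau/(1+\ln\tau),&n=2,\\ \tau,&n=3,\end{cases} \tag{1.3}$$
so that $1\le\kappa\le\tau$ and $h\kappa^{1/n}\le\ell$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\simeq$ do not depend on $N$, $\varrho$ or the method.

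Without constraints the problem is linear, and $\mathcal E_N$ is the $(N+1)$-st singular value of the solution operator [16]. By Weyl's law it is of order $\delta/\ell^2$. With constraints satisfying (A) we prove
$$\mathcal E_N(\varrho,K_g)\simeq\sqrt\kappa\,\frac{\delta}{\ell^2},\qquad \Phi(\kappa)\lesssim\mathcal E_N(\varrho,K_f)\lesssim\Phi(\tau),$$
where
$$\Phi(t)=\min\Big\{\delta^{1/2},\ \Big(\frac\delta\ell\Big)^{2/3},\ \sqrt t\,\frac\delta{\ell^2}\Big\}. \tag{1.4}$$
For $n=3$ the two bounds for control constraints coincide, and give
$$\mathcal E_N(\varrho,K_f)\simeq\begin{cases}h^{1+s/2},&\varrho\le h^{1+s/2},\\ \varrho^{-1/3}h^{(4+2s)/3},&h^{1+s/2}\le\varrho\le h^{2s-2},\\ \varrho^{-1/2}h^{1+s},&\varrho\ge h^{2s-2}.\end{cases} \tag{1.5}$$
For $\varrho=h^2$, and for fixed $\varrho$ with constants depending on $\varrho$, we obtain the exact order as $N\to\infty$ in all three dimensions:

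| constraints | $\varrho=h^2$ | fixed $\varrho$, $n=1$ | fixed $\varrho$, $n=2$ | fixed $\varrho$, $n=3$ |
|---|---|---|---|---|
| none | $h^s$ | $h^{s+2}$ | $h^{s+2}$ | $h^{s+2}$ |
| state | $h^s$ | $h^{s+3/2}$ | $h^{s+1}/\sqrt{\ln N}$ | $h^{s+1}$ |
| control, $s<1$ | $h^{1+s/2}$ | $h^{s+3/2}$ | $h^{(4+2s)/3}$ | $h^{(4+2s)/3}$ |
| control, $s\ge1$ | $h^{1+s/2}$ | $h^{s+3/2}$ | $h^{s+1}/\sqrt{\ln N}$ | $h^{s+1}$ |

Since $K_f$ is bounded in $H^2(\Omega)$, every control constrained state can be approximated by linear elements with order $h^2$. The lower orders in the table therefore cannot be explained by approximation theory. They arise because the constraints turn oscillations of the target that the measurements do not detect into changes of the state on a much larger scale.

Section 2 contains stability estimates with respect to the data. The upper bounds and an optimal finite element scheme are derived from them in Section 3. The lower bounds are proved in Section 4, and Section 5 lists what remains open.

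## 2 Stability estimates

Let $R=(I+\varrho A)^{-1}$, so that $\langle\overline u,v\rangle=\langle R\overline u,v\rangle_\varrho$ for $v\in H^1_0(\Omega)$. For two targets with optimal states $u_1,u_2$ we write $d=\overline u_1-\overline u_2$ and $e=u_1-u_2$. Adding the two inequalities (1.2) gives $\|e\|_\varrho^2\le\langle Rd,e\rangle_\varrho$, and hence
$$\|e\|_\varrho^2\le\|Rd\|_\varrho^2=\langle d,Rd\rangle. \tag{2.1}$$
To improve on this we use Stampacchia's truncation technique, see [11]. For $W\in H^1_0(\Omega)$ and $0\le\beta\in H^1(\Omega)$ let
$$V=\operatorname{sign}(W)\,(|W|-\beta)_+,\qquad T=W-V. \tag{2.2}$$
Then $V,T\in H^1_0(\Omega)$, and almost everywhere
$$|T|\le\beta,\qquad TV=\beta|V|,\qquad\nabla T\cdot\nabla V=\nabla\beta\cdot\nabla|V|. \tag{2.3}$$

### 2.1 State constraints

**Lemma 2.1.** *Let $K=K_g$. If $\beta\in H^1(\Omega)$ and $\beta\ge|Rd|$, then $\|e\|\le3\|\beta\|_\varrho$.*

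**Proof.** We apply (2.2) to $W=e-Rd$. Since $\beta\ge|Rd|$, the function $V$ lies pointwise between $0$ and $e$. Hence $u_1-V$ and $u_2+V$ belong to $K_g$. Testing the two inequalities (1.2) with them gives $\langle W,V\rangle_\varrho\le0$. By (2.3),
$$\|V\|_\varrho^2\le-\langle T,V\rangle_\varrho=-\langle\beta,|V|\rangle_\varrho\le\|\beta\|_\varrho\|V\|_\varrho .$$
The assertion follows from $e=V+T+Rd$. □

### 2.2 Control constraints

For $G\in L^2(\Omega)$ we consider the problem to find $z\in Z$ with
$$\langle(S^2+\varrho S)z-G,\,y-z\rangle\ge0\quad\text{for all }y\in Z. \tag{2.4}$$
For $G=S\overline u$ this is (1.2) with $K=K_f$ and $u_\varrho=Sz$.

**Lemma 2.2.** *Let $z_1,z_2$ solve (2.4) with data $G_1,G_2$. For $\Gamma=G_1-G_2$ and $e=S(z_1-z_2)$ we have*
$$\|e\|\lesssim\min\big\{\|\Gamma\|^{1/2},\ \varrho^{-1/3}\|\Gamma\|^{2/3}\big\}. \tag{2.5}$$
*If $\beta\in H^1(\Omega)$ and $\beta\ge|\Gamma|$, then also*
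$$\|e\|\lesssim\varrho^{-1}\|\beta\|_{H^1(\Omega)}. \tag{2.6}$$

**Proof.** Let $\zeta=z_1-z_2$ and $W=Se+\varrho e$. Note that $|\zeta|\le F:=\|f_+-f_-\|_{L^\infty(\Omega)}$. Exchanging $z_1$ and $z_2$ on an arbitrary measurable set gives admissible test functions in (2.4). Therefore
$$\zeta\,(W-\Gamma)\le0\quad\text{almost everywhere.} \tag{2.7}$$
In particular, $\|e\|_\varrho^2=\langle\zeta,W\rangle\le\langle\zeta,\Gamma\rangle\lesssim\|\Gamma\|$. This is the first bound in (2.5), which is standard.

Now let $0\le\beta\in H^1(\Omega)$ be arbitrary, and define $V,T$ by (2.2). The function $t\mapsto\operatorname{sign}(t)(|t|-\beta(x))_+$ is nondecreasing, so (2.7) implies
$$\langle\nabla e,\nabla V\rangle=\langle\zeta,V\rangle\le F\int_\Omega(|\Gamma|-\beta)_+\,dx. \tag{2.8}$$
The operator $AR=\varrho^{-1}(I-R)$ is self-adjoint in $L^2(\Omega)$, has norm at most $\varrho^{-1}$, and is the inverse of $S+\varrho I$. With $v=ARV\in H^1_0(\Omega)$ we thus have
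$$V=Sv+\varrho v,\qquad e=v+ART=v+\varrho^{-1}(T-RT).$$
The first identity gives $\langle\nabla v,\nabla V\rangle=\|v\|_\varrho^2$ and $\|\nabla V\|\lesssim\|v\|_\varrho$. Moreover, $\langle\nabla RT,\nabla V\rangle=\langle ART,V\rangle=\langle T,v\rangle$. Using (2.3) we find
$$\begin{aligned}\langle\nabla e,\nabla V\rangle&=\|v\|_\varrho^2+\varrho^{-1}\langle\nabla\beta,\nabla|V|\rangle-\varrho^{-1}\langle T,v\rangle\\&\ge\|v\|_\varrho^2-c\,\varrho^{-1}\|\beta\|_{H^1(\Omega)}\|v\|_\varrho .\end{aligned}$$
Together with (2.8) and $\|e\|\le\|v\|+\varrho^{-1}\|\beta\|$, this yields
$$\|e\|\lesssim\varrho^{-1}\|\beta\|_{H^1(\Omega)}+\Big(\int_\Omega(|\Gamma|-\beta)_+\,dx\Big)^{1/2}.$$
For $\beta\ge|\Gamma|$ we obtain (2.6). For a constant $\beta>0$ we have $(|\Gamma|-\beta)_+\le\Gamma^2/\beta$, and so
$$\|e\|\lesssim\varrho^{-1}\beta+\beta^{-1/2}\|\Gamma\|.$$
We may assume $\Gamma\ne0$. The choice $\beta=(\varrho\|\Gamma\|)^{2/3}$ then gives the second bound in (2.5). □

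## 3 Upper bounds

Let $\Pi_N$ be the $L^2$ projection onto the first $N$ eigenfunctions of $A$. We consider the method $\overline u\mapsto u_\varrho(\Pi_N\overline u)$. For $\|\overline u\|_{X^s}\le1$ and $d=\overline u-\Pi_N\overline u$, Weyl's law gives
$$\|d\|\lesssim\frac\delta{h^2},\qquad\|Sd\|\lesssim\delta,\qquad\|Rd\|\le\min\{\|d\|,\varrho^{-1}\|Sd\|\}\lesssim\frac\delta{\ell^2}. \tag{3.1}$$
By (2.1), the error $e=u_\varrho(\overline u)-u_\varrho(\Pi_N\overline u)$ satisfies, for both types of constraints,
$$\|e\|\lesssim\sqrt\tau\,\delta/\ell^2. \tag{3.2}$$

Only (3.1) will be used. These estimates also hold for the $L^2$ projection onto the space $V_h\subset H^1_0(\Omega)$ of linear elements on a shape regular, quasi-uniform mesh with $\dim V_h=N$. Hence the load vector used in [6] contains enough information for Theorems 3.2 and 3.3.

The next lemma explains the quantity $\kappa$. It is the ratio of capacity to volume for a ball of radius $h$.

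**Lemma 3.1.** *For every $\Gamma\in H^1_0(\Omega)\cap H^2(\Omega)$ there is $\beta\in H^1(\Omega)$ with $\beta\ge|\Gamma|$ and*
$$\|\beta\|_\varrho^2\lesssim\kappa\,\big(\|\Gamma\|^2+h^4\|A\Gamma\|^2\big).$$

**Proof.** On $\mathbb R^n$ let $\eta=\min\{1,(\eta_n)_+\}$, where
$$\eta_1(x)=2-\frac{|x|}\ell,\qquad\eta_2(x)=\frac{1+\ln(\ell/|x|)}{1+\ln(\ell/h)},\qquad\eta_3(x)=2-\frac{|x|}h .$$
Then $\eta=1$ for $|x|\le h$, and direct integration gives $\int(\eta^2+\ell^2|\nabla\eta|^2)\,dx\lesssim\kappa h^n$.

We extend $\Gamma$ to $\mathbb R^n$ by Stein's extension operator, which is bounded in both $L^2$ and $H^2$. We cover $\Omega$ by finitely many non-overlapping cubes of side $h$ with centers $x_j$, and let $b_j$ be the maximum of $|\Gamma|$ on the $j$-th cube. Since $n\le3$, the scaled Sobolev inequality gives
$$h^n\sum_jb_j^2\lesssim\|\Gamma\|^2+h^4\|A\Gamma\|^2 .$$
The function $\beta=\max_jb_j\eta(\cdot-x_j)$ satisfies $\beta\ge|\Gamma|$ and $\|\beta\|_\varrho^2\lesssim\kappa h^n\sum_jb_j^2$. □

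### 3.1 State constraints

**Theorem 3.2.** *There holds $\mathcal E_N(\varrho,K_g)\lesssim\sqrt\kappa\,\delta/\ell^2$.*

**Proof.** For $\varrho\le h^2$ we have $\tau\le2$, and (3.2) suffices. For $\varrho>h^2$, (3.1) gives $h^2\|ARd\|\le h^2\|d\|/\varrho\lesssim\delta/\ell^2$. We then apply Lemma 3.1 to $\Gamma=Rd$ and use Lemma 2.1. □

### 3.2 Control constraints

**Theorem 3.3.** *There holds $\mathcal E_N(\varrho,K_f)\lesssim\Phi(\tau)$. Moreover, $\mathcal E_N(\varrho,K_f)\le c_\varrho\Phi(\kappa)$, where $c_\varrho$ depends on $\varrho$ but not on $N$.*

**Proof.** By (2.5) with $\Gamma=Sd$,
$$\|e\|\lesssim\min\{\delta^{1/2},\varrho^{-1/3}\delta^{2/3}\}.$$
If $\varrho\ge h^2$, the second term is of order $(\delta/\ell)^{2/3}$. If $\varrho<h^2$, then $\ell^4\le4h^4\le4\delta$, so $\delta^{1/2}\lesssim(\delta/\ell)^{2/3}$. Together with (3.2), this proves the first assertion.

Lemma 3.1, applied to $\Gamma=Sd$, and (2.6) give $\|e\|\lesssim\varrho^{-3/2}\sqrt\kappa\,\delta$. Since $\ell^2\le2$, the second assertion follows. □

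### 3.3 Finite element discretization

The method above requires the solution of a continuous problem. For $s=0$ it can be replaced by a finite element scheme. Let $S_h:L^2(\Omega)\to V_h$ be the Galerkin solution operator of the Poisson problem. Following the variational discretization of Hinze [9], we minimize (1.1) over $S_hZ$. This set is contained in the discrete admissible set of [6, Section 3.2].

**Theorem 3.4.** *For $\|\overline u\|\le1$, the minimizer $u_{\varrho h}$ of (1.1) over $S_hZ$ satisfies*
$$\|u_\varrho-u_{\varrho h}\|\lesssim\min\{h,\ \varrho^{-1/3}h^{4/3}\}.$$

**Proof.** Write $u_{\varrho h}=S_hz_h$ with $z_h\in Z$. The optimality condition is
$$\langle(S_h^2+\varrho S_h)z_h-S_h\overline u,\,y-z_h\rangle\ge0\quad\text{for all }y\in Z.$$
Hence $z_h$ solves the continuous problem (2.4) with the datum
$$G_h=S_h\overline u+(S^2-S_h^2)z_h+\varrho(S-S_h)z_h .$$
The $L^2$ operator norm of $S-S_h$ is $O(h^2)$, and $Z$ is bounded. Therefore $\|G_h-S\overline u\|\lesssim h^2$ and $\|Sz_h-u_{\varrho h}\|\lesssim h^2$. The assertion follows from (2.5). □

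**Remark 3.1.** If $V_h$ is replaced by the span of the first $N$ eigenfunctions, the same proof gives $\|G_h-S\overline u\|\lesssim\delta+h^4+\varrho h^2$ for $\|\overline u\|_{X^s}\le1$. For $\varrho\le h^2$, this Galerkin method has order $h^{1+s/2}$ for every $s\in[0,2]$.

## 4 Lower bounds

We now assume (A). We fix an open cube $\omega_0$ with $\overline\omega_0\subset\omega$, and $\chi\in C_0^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega_0$. All cubes below are parallel to $\omega_0$.

We use the standard indistinguishability argument [16]. Let $\lambda_1,\dots,\lambda_N$ be the functionals that a method selects for a target $\overline u_0$. If $\lambda_j(d)=0$ for all $j$, the method selects the same functionals for $\overline u_0+d$ and returns the same result. If both targets lie in the unit ball of $X^s$, its worst case error is therefore at least
$$\tfrac12\|u_\varrho(\overline u_0+d)-u_\varrho(\overline u_0)\|. \tag{4.1}$$

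### 4.1 Perturbations that the measurements do not detect

We need a function in a given subspace that has small norm but attains its maximum at many well distributed places. The following proof combines the freezing of coordinates used by Beck and Fiala [1] with a trace argument known from the theory of widths [15].

**Lemma 4.1.** *Let $\{1,\dots,M\}$ be divided into $J$ groups of equal size, and let $U\subset\mathbb R^M$ be a subspace of codimension at most $M/8$. Then there is $x\in U$ with $|x|_\infty\le1$ and $|x|_2^2\le32J$ such that at least $3J/4$ groups contain an index $i$ with $|x_i|=1$.*

**Proof.** We call a group containing such an index saturated, and we start from $x=0$. Suppose that fewer than $3J/4$ groups are saturated. The vectors in $U$ that vanish on all saturated groups then form a subspace of dimension at least $M/8$. The orthogonal projection $P$ onto it has trace at least $M/8$, so $P_{ii}\ge1/8$ for some $i$.

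Let $y$ be the $i$-th column of $\pm P/P_{ii}$, with the sign chosen so that $x\cdot y\le0$. Then $|y_i|=1$ and $|y|_2^2=1/P_{ii}\le8$. We replace $x$ by $x+ty$, where $t>0$ is maximal subject to $|x+ty|_\infty\le1$. The saturated groups are unchanged, and at least one more group becomes saturated. Since $t\le2$, the value of $|x|_2^2$ increases by at most $32$. The process ends after at most $J$ steps. □

Given real parameters
$$1\le k\le\kappa,\qquad\ell\le L\le2, \tag{4.2}$$
we subdivide $\omega_0$ into congruent cubes on three levels.

1. The cube $\omega_0$ is divided into $\lceil1/L\rceil^n$ *blocks*. The *core* of a block is the concentric cube whose side is $16$ times smaller.
2. Each core is divided into $\lceil L/(hk^{1/n})\rceil^n$ *cells*.
3. Each cell is divided into $\lceil8k^{1/n}\rceil^n$ *sites*.

Since $hk^{1/n}\le\ell\le L\le2$, the sides of blocks, cells and sites are of order $L$, $hk^{1/n}$ and $h$, respectively. There are $M\ge8N$ sites and $J\simeq h^{-n}/k$ cells. All constants below are independent of $k$ and $L$.

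**Lemma 4.2.** *For any $N$ linear functionals on $C_0^\infty(\omega_0)$ there is a function $\Psi$ in their common kernel with the following properties.*

*(i) $\Psi$ is supported in the cores, has integral zero over each core, and satisfies $|\Psi|\le1$.*

*(ii) $\|\Psi\|_{X^t}\lesssim k^{-1/2}h^{-t}$ for $0\le t\le4$.*

*(iii) At least three quarters of the cells $C$ contain a cube $q_C$ on which $\Psi=1$. These cubes, called peaks, are congruent and have side of order $h$. For all $v\in H^1(C)$, the mean value $v_{q_C}$ of $v$ over $q_C$ satisfies*
$$|C|\,|v_{q_C}|^2\lesssim\|v\|_{L^2(C)}^2+\varrho\|\nabla v\|_{L^2(C)}^2. \tag{4.3}$$

**Proof.** Fix $\psi\in C_0^\infty((0,1)^n)$ with $|\psi|\le1$ and $\int\psi\,dx=0$, such that $\psi=1$ on one cube of side $1/4$ and $\psi=-1$ on another. Let $\psi_i$ be its rescaled copy on the $i$-th site. We apply Lemma 4.1, with the cells as groups, to the space of all $x$ for which $\Psi=\sum_ix_i\psi_i$ lies in the common kernel. This gives (i) and the existence of the peaks.

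The $\psi_i$ have disjoint supports, so
$$\|\Psi\|^2+h^8\|\Delta^2\Psi\|^2\lesssim h^n|x|_2^2\lesssim1/k .$$
Interpolation between $X^0$ and $X^4$ gives (ii).

It remains to prove (4.3). If $\varrho\le h^2$, then $k\le2$ and $|C|\simeq|q_C|$, so the Cauchy–Schwarz inequality suffices. Let $\varrho>h^2$, and let $r_0$ and $r_1$ be the sides of $q_C$ and $C$. Interpolating linearly between these two cubes gives cubes $q(r)\subset C$ of side $r\in[r_0,r_1]$, whose points move with speed at most $\sqrt n$. Differentiating the mean value of $v$ over $q(r)$ we obtain
$$|v_{q_C}-v_C|\le\sqrt n\int_C|\nabla v|\,p\,dx,\qquad p=\int_{r_0}^{r_1}r^{-n}\mathbf 1_{q(r)}\,dr .$$
Since $|q(r)\cap q(r')|\le\min\{r,r'\}^n$, we have $\|p\|^2\le2\int_{r_0}^{r_1}r^{1-n}dr$. Hence $|C|\,\|p\|^2$ is bounded by a constant times
$$h^2k^2\quad(n=1),\qquad h^2k(1+\ln k)\quad(n=2),\qquad h^2k\quad(n=3).$$
By $k\le\kappa$ and (1.3), each of these is at most $h^2\tau\le2\varrho$. Together with $|C|\,|v_C|^2\le\|v\|^2_{L^2(C)}$, this proves (4.3). □

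### 4.2 State constraints

For $k=\kappa$ the peaks have the critical spacing known from the homogenization of perforated domains [3]. Their volume may be very small, but their capacity suffices to lift the state.

**Theorem 4.3.** *Under assumption (A) there holds $\mathcal E_N(\varrho,K_g)\simeq\sqrt\kappa\,\delta/\ell^2$.*

**Proof.** The upper bound is Theorem 3.2. For the lower bound, let $\lambda_j$ be the functionals that a method selects for the target $0$, whose optimal state is $0$. We apply Lemma 4.2 with $k=\kappa$ and $L=2$ to the functionals $\lambda_j\circ(I+\varrho A)$, and set
$$d=-\alpha(I+\varrho A)\Psi,\qquad\alpha=c_0\sqrt\kappa\,\delta/\ell^2\le c_0 .$$
By (ii), $\|d\|_{X^s}\lesssim\alpha\kappa^{-1/2}(h^{-s}+\varrho h^{-s-2})=c_0$. We fix $c_0>0$ so small that $\|d\|_{X^s}\le1$ and $2c_0\le\gamma$.

Let $u=u_\varrho(d)$ and $W=u-Rd=u+\alpha\Psi$. Since $u\ge0$ on $\omega$, we have $W\ge\alpha$ on all peaks. The cells with a peak have total volume at least $\frac34\,16^{-n}|\omega_0|$. Summing (4.3) therefore gives $\|W\|_\varrho^2\gtrsim\alpha^2$.

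On the other hand, $v=\alpha(\chi-\Psi)$ belongs to $K_g$, and $v-u=\alpha\chi-W$. By (1.2) and $\langle\Psi,\chi\rangle_\varrho=\int\Psi\,dx=0$,
$$\|W\|_\varrho^2\le\alpha\langle W,\chi\rangle_\varrho=\alpha\langle u,\chi-\varrho\Delta\chi\rangle\lesssim\alpha\|u\| .$$
Thus $\|u\|\gtrsim\alpha$, and (4.1) completes the proof. □

### 4.3 Control constraints

We start from a target whose optimal control is a constant $\theta>0$ on $\omega_0$. The perturbation rewards moving this control onto the peaks. All peaks lie in the cores, so the control has to move over a distance of order $L$, and this changes the state by $\theta L^2$.

**Lemma 4.4.** *Assume (A), let $K=K_f$, and let $k,L$ satisfy (4.2). For every method with $N$ measurements there are two targets in the unit ball of $X^s$ that yield the same measurements, and whose optimal states differ by a function $e$ with*
$$\|e\|\gtrsim\sigma L^2,\qquad\|\nabla e\|\gtrsim\sigma L,\qquad\text{where }\ \sigma=\min\Big\{\frac1k,\frac{\sqrt k\,\delta}{L^4}\Big\}.$$

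**Proof.** Let $\alpha=c_0\sqrt k\,\delta$ and $\theta=c_1\sigma$. The small constants $c_0$ and $c_1$ are fixed below, in this order, independently of the method.

*The targets.* Let $u_0=\theta S\chi$ and $\overline u_0=(I+\varrho A)u_0=\theta(S\chi+\varrho\chi)$. For small $c_1$ we have $\|\overline u_0\|_{X^s}\le1/2$ and $\theta\chi\in Z$. The unconstrained minimizer $u_0$ is then admissible, so $u_\varrho(\overline u_0)=u_0$.

Let $\lambda_j$ be the functionals selected for $\overline u_0$. We apply Lemma 4.2 to $\lambda_j\circ A$ and set $d=\alpha A\Psi$. By (ii), $\|d\|_{X^s}\lesssim c_0$, and we fix $c_0$ so that $\|d\|_{X^s}\le1/2$. Let $e=u_\varrho(\overline u_0+d)-u_0$. For the target $\overline u_0+d$ we have
$$\mathcal J(u_0+v)-\mathcal J(u_0)=\tfrac12\|v\|_\varrho^2-\langle d,v\rangle .$$
Comparing the minimizer $v=e$ with $v=S\zeta$ gives
$$\langle d,e\rangle\ge\alpha\langle\Psi,\zeta\rangle-\tfrac12\|S\zeta\|_\varrho^2\quad\text{whenever }\theta\chi+\zeta\in Z. \tag{4.4}$$

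*A comparison control.* Call a block good if at least half of its cells have a peak. By (iii), at least half of the blocks are good. For a good block $Q$, let $P_Q$ be the union of its peaks, one for each such cell. Then $|P_Q|\simeq|Q|/k$.

Let $Q'$ be the cube that is centered at the barycenter of $P_Q$ and has half the side of $Q$. The barycenter lies in the core, so $Q'$ contains the core and is contained in $Q$. We define
$$\zeta_Q=\theta\Big(\frac{|Q'|}{|P_Q|}\mathbf 1_{P_Q}-\mathbf 1_{Q'}\Big),\qquad\zeta=\sum_{Q\text{ good}}\zeta_Q .$$
Then $\zeta$ vanishes outside $\omega_0$, and $0\le\theta\chi+\zeta\lesssim\theta k\le c_1$. Hence $\theta\chi+\zeta\in Z$ for small $c_1$. By (i) and (iii),
$$\langle\Psi,\zeta\rangle=\theta\sum_{Q\text{ good}}|Q'|\ge2^{-n-1}\theta|\omega_0|. \tag{4.5}$$

The cells of $Q$ with a peak fill a fixed fraction of $Q$. So (4.3), the Cauchy–Schwarz inequality and $\varrho\le L^2$ give
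$$|\langle\zeta_Q,v\rangle|\lesssim\theta|Q|^{1/2}\big(\|v\|_{L^2(Q)}+L\|\nabla v\|_{L^2(Q)}\big).$$
By the choice of $Q'$, the function $\zeta_Q$ is orthogonal to all affine functions. Poincaré's inequality therefore yields
$$|\langle\zeta_Q,v\rangle|\lesssim\theta|Q|^{1/2}L^j|v|_{H^j(Q)},\qquad j=1,2 .$$
Summing over the blocks we get $|\langle\zeta,v\rangle|\lesssim\theta L^j|v|_{H^j(\Omega)}$. Taking $j=1$ and $v=S\zeta$ gives $\|\nabla S\zeta\|\lesssim\theta L$. Taking $j=2$ and $v=S^2\zeta$ gives $\|S\zeta\|\lesssim\theta L^2$. Hence
$$\|S\zeta\|_\varrho^2\lesssim\theta^2L^4\le\frac{c_1}{c_0}\,\alpha\theta. \tag{4.6}$$

*An upper bound for $\langle d,e\rangle$.* Let $Y$ be a smooth function with $0\le Y\le1$ that equals $1$ on all cores and is supported in the concentric cubes of twice their side. Using rescaled copies of one fixed cutoff function we have
$$\Psi\le Y,\qquad\int_\Omega Y\,dx\le8^{-n}|\omega_0|\le2^{-n-2}|\omega_0|,\qquad\|\nabla Y\|\lesssim L^{-1},\qquad\|\Delta Y\|\lesssim L^{-2}.$$
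The optimal control for $\overline u_0+d$ is $z=\theta\chi+Ae$, and it is nonnegative on $\omega$. Since $\langle\Psi,\chi\rangle=0$,
$$\langle d,e\rangle=\alpha\langle\Psi,z\rangle\le\alpha\langle Y,z\rangle\le\alpha\langle\nabla Y,\nabla e\rangle+2^{-n-2}\alpha\theta|\omega_0|. \tag{4.7}$$

Combining (4.4)–(4.7) and dividing by $\alpha$, we obtain
$$\langle\nabla Y,\nabla e\rangle\ge\Big(2^{-n-2}|\omega_0|-c\,\frac{c_1}{c_0}\Big)\theta\ge2^{-n-3}|\omega_0|\,\theta$$
for small $c_1$. The left-hand side is bounded both by $\|\Delta Y\|\,\|e\|$ and by $\|\nabla Y\|\,\|\nabla e\|$. This proves the two estimates. □

**Theorem 4.5.** *Under assumption (A) there holds*
$$\Phi(\kappa)\lesssim\mathcal E_N(\varrho,K_f)\lesssim\Phi(\tau).$$
*The lower bound is the exact order in each of the following cases:*

*(a) $n=3$;*

*(b) $n=2$ and $s<1$;*

*(c) $\varrho\le h^{1+s/2}$, where the order is $h^{1+s/2}$;*

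*(d) $\varrho$ is fixed, with an upper constant depending on $\varrho$.*

*For $n=2$ the two bounds always differ by at most the factor $\sqrt{1+\ln\tau}$.*

**Proof.** The upper bound is Theorem 3.3. For the lower bound we use Lemma 4.4 and (4.1). If $\ell^4\le4\delta$, we choose
$$k=1,\qquad L=(4\delta)^{1/4}. \tag{4.8}$$
Then $\sigma=1/4$ and $\sigma L^2=\frac12\delta^{1/2}\ge\frac12\Phi(\kappa)$. If $\ell^4>4\delta$, we choose $L=\ell$ and $k=\min\{\kappa,(\ell^4/\delta)^{2/3}\}$. Then $\sqrt k\,\delta/\ell^4\le1/k$, and
$$\sigma L^2=\sqrt k\,\frac\delta{\ell^2}=\min\Big\{\sqrt\kappa\,\frac\delta{\ell^2},\Big(\frac\delta\ell\Big)^{2/3}\Big\}\ge\Phi(\kappa).$$

Case (a) and the last assertion follow from the definition of $\kappa$. In case (b), the quotient of the third and second terms of $\Phi(\kappa)$ is
$$h^{(s-1)/3}\ell^{-1/3}(1+\ln\tau)^{-1/2}\gtrsim1,$$
because $\ell^2\le2$ and $\tau\le2h^{-2}$. Hence $\Phi(\kappa)\simeq\Phi(\tau)$. In case (c) we have $\ell^2\le2\delta^{1/2}$, so $\Phi(t)\simeq\delta^{1/2}$ for all $t\ge1$. Case (d) follows from the second assertion of Theorem 3.3. □

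**Corollary 4.6.** *Assume (A), and let $n=2,3$ and $s=0$. Then*
$$\mathcal E_N(\varrho,K_f)\simeq\min\{h,\varrho^{-1/3}h^{4/3}\}.$$
*Thus the scheme of Theorem 3.4 has optimal order among all methods with $N$ measurements, uniformly in $\varrho$. Moreover, the exponent $2/3$ in (2.5) cannot be increased for any fixed $\varrho$.*

**Proof.** The formula is Theorem 4.5 (a), (b) with $\delta=h^2$. By (3.1), a larger exponent in (2.5) would give $\mathcal E_N=o(h^{4/3})$ for fixed $\varrho$, which contradicts the formula. □

In [6, Section 3.3] the error of the control is measured in $H^{-1}(\Omega)$ and in the dual of $H^1_0(\Omega)\cap H^2(\Omega)$. The second norm is equivalent to $\|Sz\|$, so Theorem 4.5 applies to it directly. In $H^{-1}(\Omega)$, the bound given in [6] is $h^{s-1}$. For bounded control constraints the best possible order is positive for every $s$.

**Corollary 4.7.** *Assume (A), and let $K=K_f$ and $\varrho\le h^{1+s/2}$. The minimal worst case error for computing $z_\varrho$ in $H^{-1}(\Omega)$ from $N$ measurements is of exact order $h^{(s+2)/4}$.*

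**Proof.** The $H^{-1}$ distance of two controls is $\|\nabla e\|$, where $e$ is the difference of their states. For the method of Section 3, the boundedness of $Z$ gives $\|\nabla e\|^2=\langle Ae,e\rangle\lesssim\|e\|\lesssim\delta^{1/2}$. Lemma 4.4 with the choice (4.8) gives two indistinguishable targets with $\|\nabla e\|\gtrsim\delta^{1/4}$. □

**Remark 4.1.** Suppose, instead of (A), that on $\omega$ the lower constraint is smooth and the two constraints differ by at least $\gamma$. An example is $f_\pm=\pm1$. Let $u_*=\chi g_-$ or $u_*=S(\chi f_-)$, respectively. Then $K-u_*$ satisfies (A) on $\omega_0$. The problem over $K$ with target $\overline u+(I+\varrho A)u_*$ is a translate of the problem over $K-u_*$ with target $\overline u$. Hence all results remain valid if the unit ball of $X^s$ is replaced by a sufficiently large ball, whose radius does not depend on $N$ or $\varrho$.

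## 5 Conclusions

Under assumption (A) and for $\varrho=h^2$, the order $h^s$ of [6] is the best possible worst case order for state constraints. For bounded control constraints it can be improved to $h^{1+s/2}$ from the same load vector, and no deterministic method with the same number of linear measurements has a better order. For fixed $\varrho$, both types of constraints rule out the order $h^{s+2}$ of the unconstrained problem.

The targets in our lower bounds depend on $N$ and on the method, and they are not required to be admissible. Faster convergence for an individual target is therefore possible. For control constraints and $h^{1+s/2}\ll\varrho\ll1$, our bounds leave a gap for $n=1$, and at most a logarithmic gap for $n=2$ and $s\ge1$. Randomized methods and the arithmetic cost of the optimal methods have not been considered.
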